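# Local Minima of Sparse-Input Neural Networks: A Sharp Penalty Level for Excluding Irrelevant Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse-input neural network is fitted by minimizing a nonconvex criterion with a sparse group lasso penalty on the first-layer weights. Its statistical theory describes the global minimizer, which training need not find. We determine how large the penalty must be for *every local minimizer* to exclude all irrelevant features. Suppose that these features are Gaussian given the relevant ones and satisfy the irrepresentable condition of the linear lasso. Fix a tanh architecture and the number of relevant features, and let $p\ge n$. We show that a penalty of order $(\log p/n)^{2/5}$ makes the local minimizers exactly those of the oracle problem that sees only the relevant features. This requires no identifiability, curvature or correct specification. The exponent $2/5$ is sharp. At smaller penalties, including any large multiple of the usual $(\log p/n)^{1/2}$, a correctly specified network can have a local minimizer whose largest weight diverges and belongs to a pure noise feature. If the first layer is constrained to be bounded, the exponent $1/2$ suffices, and a polynomial-time algorithm returns a network with no irrelevant features from any starting point.

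## 1 Introduction

In many studies a response depends on a few of the $p$ measured features, through a function of unknown form, and $p$ is much larger than the sample size $n$. Linear and additive models can be fitted reliably in this setting, but they miss interactions. Feng and Simon (2017) proposed sparse-input neural networks (SPINN), which model interactions and use a sparse group lasso penalty to remove inputs. Under curvature and identifiability conditions, they proved that the global minimizer has small excess loss and that its irrelevant weights tend to zero.

They left open what can be said about local minimizers. This matters because the selected features are often the scientific output of the analysis, and different runs of the training algorithm end at different points. The standard theory of nonconvex penalized estimation shows that all stationary points lie near one target. That conclusion is false for neural networks, whose local minimizers can represent very different functions.

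We show that local minimizers can nevertheless all agree on excluding the irrelevant features. Let $S$ be the set of relevant features and put

$$
\varepsilon=\sqrt{\frac{\log p+(|S|+1)\log n}{n}}. \tag{1}
$$

For conditionally Gaussian, irrepresentable designs, a penalty parameter $\lambda\ge C\varepsilon^{4/5}$ gives the $p$-dimensional criterion the same local minimizers as the criterion restricted to $S$. The irrelevant features then neither create nor destroy a local minimizer, and their weights are exactly zero in all of them. The regression function is arbitrary.

One might expect that $\lambda\ge C\varepsilon$ is enough, as it is for the linear lasso. We prove that it is not. Throughout the range $C\varepsilon\le\lambda\le c\varepsilon^{4/5}$, a network with one spare node has a local minimizer that puts a weight of order $\lambda^{-1/2}$ on a noise feature. Large weights are the only obstruction, since bounding the first layer restores the level $\varepsilon$.

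Section 2 defines the criterion and a training algorithm, and Section 3 reviews earlier work. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Sparse-input neural networks

Let $\psi=\tanh$, applied coordinatewise. A network with $m$ nodes in its first hidden layer is

$$
f_\eta(x)=g_\omega\big(\psi(\theta x+t)\big),\qquad \eta=(\theta,t,\omega).
$$

Here $\theta\in\mathbb R^{m\times p}$ has columns $\theta_j$, and $t\in\mathbb R^m$ holds the first-layer intercepts. The map $g_\omega$ consists of any number of further tanh layers followed by a linear output, with weights and intercepts collected in $\omega$. The loss is either $\ell(y,f)=(y-f)^2$ or, for $y\in\{0,1\}$, the logistic loss $\log(1+e^f)-yf$.

For $\alpha\in[0,1]$, the sparse group lasso penalty (Simon et al., 2013) is

$$
\Omega(\theta)=\sum_j\Omega_\alpha(\theta_j),\qquad \Omega_\alpha(v)=(1-\alpha)\|v\|_1+\alpha\|v\|_2 .
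$$

Let $L_n(\eta)$ be the average training loss plus $\lambda_0\ge0$ times the sum of the squared upper-layer weights. We study the problem

$$
\text{minimize } F(\eta)=L_n(\eta)+\lambda\Omega(\theta)
\quad\text{over}\quad
\Theta_R=\{\eta:\Omega(\theta)\le R,\ \|\omega\|_2\le K\}, \tag{2}
$$

where $K$ is fixed and $R\in[1,\infty]$. The case $R=\infty$ is the SPINN criterion, with the upper layers bounded as in the analysis of Feng and Simon. The intercepts $t$ are neither penalized nor constrained, as in the criterion that they fit. The network *uses* feature $j$ if $\theta_j\neq0$.

### 2.1 Learning

SPINN is trained by proximal gradient descent. Our guarantees need one more step, which checks the curvature in the $m$ intercepts $t$. Such negative-curvature steps are standard in nonconvex optimization (see Nesterov and Polyak, 2006).

Let $\Lambda\ge1$ bound the Lipschitz constants of $\nabla L_n$ and of $t\mapsto\nabla_t^2L_n$ on $\Theta_R$. One can take

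$$
\Lambda=\frac Cn\sum_{i=1}^n(1+|y_i|)(1+\|x_i\|_2^2)+2\lambda_0,
$$

with $C$ depending on the architecture and $K$.

**Algorithm 1.** Given $\eta\in\Theta_R$ and a tolerance $\delta\in(0,1]$, repeat the following.

1. Let $\eta^+$ minimize $\langle\nabla L_n(\eta),\eta'-\eta\rangle+\frac\Lambda2\|\eta'-\eta\|_2^2+\lambda\Omega(\theta')$ over $\eta'\in\Theta_R$.
2. If $\|\eta^+-\eta\|_2>\delta/(2\Lambda)$, set $\eta=\eta^+$ and go to step 1.
3. If $\nabla_t^2L_n(\eta^+)\succeq-\delta I$, return $\eta^+$.
4. Take a unit eigenvector for the least eigenvalue of this matrix, signed so that its inner product with $\nabla_tL_n(\eta^+)$ is nonpositive. Obtain the new $\eta$ from $\eta^+$ by moving $t$ a distance $\delta/\Lambda$ in this direction.

For the first layer, step 1 is the usual sparse group thresholding, with the threshold raised if necessary until $\Omega(\theta)\le R$. Steps 3 and 4 involve only an $m\times m$ matrix.

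## 3 Related Work

Several authors have studied feature selection by global minimizers of penalized network criteria. Dinh and Ho (2020) prove selection consistency of an adaptive group lasso for correctly specified analytic networks with $p$ fixed. Li, Wang and Ding (2023) obtain high-dimensional guarantees for a lasso-type estimator of a two-layer ReLU network.

For local minimizers, Loh and Wainwright (2015, 2017) prove error bounds and support recovery under restricted strong convexity and a side constraint like $\Omega(\theta)\le R$. Elsener and van de Geer (2018) use a margin condition on the expected loss. Mei, Bai and Montanari (2018) compare empirical and population landscapes through uniform convergence of gradients and Hessians, a tool that we also use. Taheri, Xie and Lederer (2025) bound the prediction error at stationary points of shallow linear networks, and of shallow ReLU networks whose first layer is close to the true one. None of these results gives the support of an arbitrary local minimizer of (2).

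The closest work is that of Tsikouras et al. (2025), which builds on Mousavi-Hosseini et al. (2023). They consider the *expected* loss with standard Gaussian inputs and a ridge penalty, and show that its second-order stationary points ignore irrelevant directions. They observe that Stein's identity relates the gradient in the weights to the Hessian in the intercepts, and we take this idea from them.

We treat the *empirical* loss with $p\gg n$, correlated features and unbounded weights. Theorem 2 shows that the population conclusion does not carry over at the usual penalty level. The new ingredients are a matrix inequality that detects each selected feature however small its weight, variance bounds for saturated nodes, and a matching construction. Our condition on the correlations is the one used for the linear lasso by Zhao and Yu (2006) and Wainwright (2009).

## 4 Theoretical Guarantees

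### 4.1 Problem Setup and Notation

We observe $n\ge3$ independent copies of $(X,Y)$. Expectation is denoted by $\mathbb P$ and the sample average by $\mathbb P_n$. Fix a proper subset $S$ of $\{1,\dots,p\}$, and assume that $\varepsilon\le1$ in (1).

Write $\theta=(W,V)$, where $W$ holds the columns in $S$ and $V$ those in $S^c$. An *oracle network* is a point of $\Theta_R$ with $V=0$, and the *oracle problem* is (2) restricted to oracle networks. Local minimizers need not be strict or isolated.

Constants $c,C>0$ may change from line to line. They depend only on the numbers of hidden nodes, on $K$, and on the constants $\kappa,\sigma,\gamma$ below. They do not depend on $n$, $p$, $|S|$, the tuning parameters or any other aspect of the law of $(X_S,Y)$.

### 4.2 Results

The first condition says in what sense the features outside $S$ are irrelevant.

**Condition 1.** We have $X_{S^c}=AX_S+Z$, where $Z\sim N(0,\Gamma)$ is independent of $(X_S,Y)$ and the eigenvalues of $\Gamma$ lie in $[\kappa,1/\kappa]$. The variables $Y$ and $X_j$, $j\in S$, have sub-Gaussian norm at most $\sigma$.

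The relevant features may be discrete or dependent, and the response may depend on them in any way. If $X\sim N(0,\Sigma)$ with $\Sigma$ well conditioned, and a sub-Gaussian $Y$ depends on $X$ only through $X_S$, the condition holds with $A=\Sigma_{S^cS}\Sigma_{SS}^{-1}$.

The second condition is the irrepresentable condition. It does not involve the network.

**Condition 2.** Every row of $A$ has $\ell_1$-norm at most $1-\gamma$, for some $\gamma\in(0,1]$.

Independent features with known continuous distributions can be transformed to standard normals, giving $A=0$ and $\Gamma=I$. This applies to the uniform designs in the simulations of Feng and Simon.

**Theorem 1.** *Suppose that Conditions 1 and 2 hold. There are a constant $C_1$ and an event $\mathcal T$ of probability at least $1-1/(np)$ on which the following holds. For all $\alpha\in[0,1]$, $\lambda_0\ge0$, $R\in[1,\infty]$ and*

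$$
\lambda\ \ge\ C_1\min\big\{\varepsilon^{4/5},\ \sqrt R\,\varepsilon\big\}, \tag{3}
$$

*the local minimizers of (2) are exactly the local minimizers of the oracle problem. In particular, no local minimizer uses a feature outside $S$.*

The penalty can tend to zero as soon as $n\gg\log p+|S|\log n$. Since one event covers all local minimizers and all tuning parameters, one may restart the training any number of times and choose $\lambda$ from the data, subject to (3). The union of all the selected sets is still contained in $S$.

For fixed $|S|$, $p\ge n$ and $R=\infty$, the level in (3) has order $(\log p/n)^{2/5}$. The next theorem shows that this order cannot be lowered, even by a logarithmic factor.

**Theorem 2.** *Let $X\sim N(0,I_p)$ and $Y=f^*(X_1)+\xi$, where $\xi\sim N(0,1)$ is independent of $X$ and*

$$
f^*(x)=\psi(\psi(x)+1)+\psi(\psi(x)-1).
$$

*Fit two hidden layers of two nodes each, with squared error loss, $K=3$, $R=\infty$, $\lambda_0=0$ and any $\alpha\in[0,1]$. Let $n\to\infty$ with $p\ge n$ and $\log p=o(n)$. There are constants $C_2,c_2>0$ such that, if*

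$$
C_2\,\varepsilon\le\lambda\le c_2\,\varepsilon^{4/5},
$$

*then with probability tending to one (2) has a local minimizer $\hat\eta$ with*

$$
\max_{j\ne1}\|\hat\theta_j\|_2\asymp\lambda^{-1/2}
\qquad\text{and}\qquad
\mathbb P(f_{\hat\eta}-f^*)^2\asymp\lambda^{1/2}.
$$

This model is correctly specified and has independent features, with $S=\{1\}$. At the usual penalty level, the local minimizer has excess loss of order $(\log p/n)^{1/4}$, and one of its irrelevant weights tends to infinity.

Here is the intuition for the exponent. The spare first-layer node acts as a switch that exchanges the two second-layer nodes, and either position of the switch reproduces $f^*$. If a noise feature drives the switch with weight $r$, the switch is between positions for a fraction $1/r$ of the population. Balancing this cost against $\lambda r$ gives $r\asymp\lambda^{-1/2}$. The expected loss has negative curvature in the intercept of the switch, but only of order $r^{-3}$. For the most extreme of the $p$ features, the sampling error in that curvature has order $\varepsilon r^{-1/2}$. The two are comparable when $\lambda\asymp\varepsilon^{4/5}$.

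For finite $R$, exact zeros are reached after finitely many iterations.

**Theorem 3.** *Suppose that Conditions 1 and 2 hold, $1\le R\le n$ and $\lambda\ge C_1\sqrt R\,\varepsilon$. Run Algorithm 1 with $\delta\le\varepsilon/(2R)$ from any $\eta_0\in\Theta_R$, which may depend on the data. It stops within $1+8\Lambda^2F(\eta_0)/\delta^3$ iterations, and on $\mathcal T$ its output uses no feature outside $S$.*

On $\mathcal T$, the choice of $\Lambda$ in Section 2.1 is at most $Cnp+2\lambda_0$. For $\delta=\varepsilon/(2R)$ the number of iterations is therefore polynomial in $n$ and $p$.

A local minimizer can still omit relevant features, as it can in the oracle problem. Theorem 1 reduces this question, and that of prediction error, to properties of $L=\mathbb EL_n$ on oracle networks.

**Corollary 1.** *In the setting of Theorem 1, let $\eta^*$ be an oracle network with $\Omega(\theta^*)\le n$, and put*

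$$
\chi=\inf\{L(\eta):\eta\text{ is an oracle network with }\theta_j=0\text{ for some }j\in S\}-L(\eta^*).
$$

*On $\mathcal T$, every local minimizer $\hat\eta$ of (2) has the following properties.*

1. *If $F(\hat\eta)<F(\eta^*)+\chi-\lambda\Omega(\theta^*)-C\varepsilon$, then $\hat\eta$ uses exactly the features in $S$.*
2. *If $L$ is $h_0$-strongly convex on the segment from $\eta^*$ to $\hat\eta$, then $L(\hat\eta)-L(\eta^*)\le C(|S|+1)\lambda^2/h_0$.*

For fixed $\eta^*$ with $\chi>0$ and $\lambda\to0$, exact selection thus needs only a local minimizer within a constant of the optimal value. For fixed $R$, $|S|$ and $h_0$, with $p\ge n$ and $\lambda\asymp\varepsilon$, the second bound is the fast rate $\log p/n$.

## 5 Discussion

In a sparse-input network, false selections can be ruled out without solving the global optimization problem. With an unconstrained first layer this requires a penalty of order $(\log p/n)^{2/5}$ in the worst case. A bound on the first layer lowers the requirement to $(\log p/n)^{1/2}$, which is a reason to impose one in practice.

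The results have three limits. The proof uses the conditional normality of the irrelevant features through Stein's identity, and we make no claim for other designs. The constants depend on the architecture, and the one in Lemma 1 is exponential in $m$. Finally, the example in Theorem 2 has two hidden layers. We do not know whether the exponent $1/2$ suffices for unconstrained networks with one hidden layer.

## A Proofs

### A.1 Proof of Theorem 1

At a local minimizer, Stein's identity turns the optimality conditions into a matrix equation with a sampling error term. Lemma 1 shows that this error must be large if any irrelevant feature is used. Lemma 2 bounds the error from above, and Lemma 3 compares the two bounds.

**Lemma 1.** *Let $H\succeq0$ be $m\times m$, and let $\Gamma$ be a symmetric $d\times d$ matrix with eigenvalues in $[\kappa,1/\kappa]$. Suppose that $V,G,E\in\mathbb R^{m\times d}$ satisfy*

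$$
HV\Gamma+G+E=0,
$$

*and that every column satisfies $V_j\neq0$, $\langle G_j,V_j\rangle\ge\gamma\|V_j\|_2$ and $\|G_j\|_2\le B$. Then $\|E\|_F\ge c\sqrt d$, where $c>0$ depends only on $m,\kappa,\gamma,B$.*

*Proof.* The hypotheses are invariant under orthogonal changes of basis in $\mathbb R^m$. We may therefore assume that $H$ is diagonal and that the row norms $a_k=\|G_{k\cdot}\|_2$ satisfy $a_1\le\dots\le a_m$.

Row $k$ of the equation reads $H_{kk}V_{k\cdot}\Gamma=-G_{k\cdot}-E_{k\cdot}$. Taking norms gives $H_{kk}\|V_{k\cdot}\|_2\ge\kappa(a_k-\|E\|_F)$. Taking the inner product with $V_{k\cdot}$ then gives

$$
\langle G_{k\cdot},V_{k\cdot}\rangle
\le-\kappa H_{kk}\|V_{k\cdot}\|_2^2+\|E\|_F\|V_{k\cdot}\|_2
\le-\big(\kappa^2a_k-2\|E\|_F\big)\|V_{k\cdot}\|_2. \tag{4}
$$

Fix $k$. Let a superscript $+$ denote rows $k,\dots,m$, and a superscript $-$ rows $1,\dots,k-1$. For each column,

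$$
\langle G_j^+,V_j^+\rangle\ge(\gamma-\|G_j^-\|_2)\|V_j\|_2 .
$$

This is nonnegative if $\|G^-_j\|_2\le\gamma$. Otherwise we use $\langle G_j^+,V_j^+\rangle\ge-B\|V_j^+\|_2$. In both cases $\langle G_j^+,V_j^+\rangle\ge-(B/\gamma)\|G_j^-\|_2\|V_j^+\|_2$. Summing over columns,

$$
\langle G^+,V^+\rangle\ge-(B/\gamma)\|G^-\|_F\|V^+\|_F. \tag{5}
$$

Suppose that $\kappa^2a_k>2\|E\|_F$. Then $V_{k\cdot}\ne0$, since otherwise $a_k\le\|E\|_F$. Summing (4) over rows $k,\dots,m$ gives

$$
\langle G^+,V^+\rangle\le-(\kappa^2a_k-2\|E\|_F)\|V^+\|_F .
$$

Comparing with (5), we get

$$
\kappa^2a_k\le2\|E\|_F+(B/\gamma)\,(a_1^2+\dots+a_{k-1}^2)^{1/2}.
$$

This inequality also holds when $\kappa^2a_k\le2\|E\|_F$. Induction on $k$ gives $\|G\|_F\le C\|E\|_F$. Every column of $G$ has norm at least $\gamma$, so $\|G\|_F\ge\gamma\sqrt d$. ∎

Put $u=\theta X+t$, $h=\ell(Y,g_\omega(\psi(u)))$ and $M=1+|Y|$. We write $\nabla h$, $\nabla^2h$, $\partial_kh$ and $\partial_{kl}h$ for derivatives in $u$. As a function of $(\psi(u),\omega)$, which ranges over a bounded set, $h-\ell(Y,0)$ and its derivatives up to order three are bounded by $CM$. Since $\psi'=1-\psi^2=\operatorname{sech}^2$, it follows that

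$$
|\partial_kh|+|u_k\,\partial_kh|+|\partial_{kl}h|\le CM\operatorname{sech}u_k. \tag{6}
$$

It also follows that $h$, $\nabla h$, $\nabla^2h$ and $\nabla_\omega h$ are $CM$-Lipschitz functions of $(\psi(u),\omega)$.

Let $r_k=\|V_{k\cdot}\|_2$, $r=\max_kr_k$ and $\varepsilon_d=\sqrt d\,\varepsilon$. We use Bernstein's inequality in the following form (Boucheron, Lugosi and Massart, 2013, Theorem 2.10). If $\mathbb P|\phi|^q\le q!\,C^qv$ for all integers $q\ge2$, then with probability at least $1-2e^{-y}$,

$$
|(\mathbb P_n-\mathbb P)\phi|\le C'\big(\sqrt{vy/n}+y/n\big). \tag{7}
$$

**Lemma 2.** *There is an event $\mathcal T$ of probability at least $1-1/(np)$ on which $\mathbb P_nM^2\le C$, $\max_i\|x_i\|_\infty^2\le Cn$, and the following holds. For every $J\subset S^c$ of size $d\ge1$,*

$$
\|\mathbb P_nZ_JZ_J^\top\|_{\rm op}\le C(1+\varepsilon_d^2). \tag{8}
$$

*If $\varepsilon_d\le1$, then for every $\eta$ with $\sum_j\|\theta_j\|_2\le n$, $\|\omega\|_2\le K$ and $V$ zero outside $J$,*

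$$
\|(\mathbb P_n-\mathbb P)\nabla h\,Z_J^\top\|_F\le C\varepsilon_d, \tag{9}
$$

$$
|(\mathbb P_n-\mathbb P)\partial_{kl}h|\le C\big(\varepsilon_d(1+r_l)^{-1/2}+\varepsilon_d^2\big), \tag{10}
$$

$$
\mathbb P_nM\operatorname{sech}u_k\le C\big((1+r_k)^{-1}+\varepsilon_d^2\big). \tag{11}
$$

*If also $V=0$, then $|(\mathbb P_n-\mathbb P)\phi|\le C\varepsilon$ when $\phi$ is $h-\ell(Y,0)$ or any of its first partial derivatives in $\eta$.*

*Proof.* By Conditions 1 and 2, every $X_j$ has sub-Gaussian norm at most $C$. Since $\log(np)\le n$, the first two bounds hold with the required probability, and $\mathbb P\|X\|_\infty^2\le Cn$.

*A net.* For each $J$, cover the admissible $\theta$ to precision $n^{-4}$ in the norm $\sum_j\|\theta_j\|_2$. Cover the admissible $\omega$, and $t\in[-n^5,n^5]^m$, to the same precision. Also take a $1/2$-net of the unit sphere of $\mathbb R^d$. The number of choices of $J$ and of points in these nets is at most

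$$
p^dn^{C(|S|+d)}\le\exp(Cn\varepsilon_d^2).
$$

For each admissible $\eta$ there is a net point $\eta'$ with $|r_k-r_k'|\le n^{-4}$ for all $k$ and, for all $X$,

$$
\|\psi(u)-\psi(u')\|_2+\|\omega-\omega'\|_2\le Cn^{-4}(1+\|X\|_\infty). \tag{12}
$$

When $|t_k|>n^5$, this follows by truncating $t_k$ and using $1-\psi(a+b)\le4(1+|a|)/b$ for $b>0$, with $|a|\le n\|X\|_\infty$.

*Bounds on the net.* Given $(X_S,Y)$, the variable $u_k$ is Gaussian with variance at least $\kappa r_k^2$. Hence

$$
\mathbb E[\operatorname{sech}u_k\mid X_S,Y]\le C/(1+r_k).
$$

By (6), inequality (7) applies to $M\operatorname{sech}u_k$ with $v=1/(1+r_k)$, and to $\partial_{kl}h$ with $v=1/(1+r_l)$. It applies with $v=1$ to $\langle a,Z_J\rangle^2$ and $\partial_kh\,\langle a,Z_J\rangle$ for unit vectors $a$, and to the functions $\phi$ in the last assertion. Indeed, each of these is bounded by a product of two sub-Gaussian variables.

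Take $y=C'n\varepsilon_d^2$ with $C'$ large. Since $n\varepsilon_d^2\ge d\log(np)$, a union bound over the nets and over $d$ proves (8), and proves the other bounds at net points. Passing from the net of the sphere to the whole sphere costs a constant factor.

*Other points.* The function $\operatorname{sech}u_k=(1-\psi(u_k)^2)^{1/2}$ is Hölder continuous of order $1/2$ in $\psi(u_k)$. The other functions have the Lipschitz property noted after (6). By (12) and the Cauchy–Schwarz inequality, replacing $\eta$ by $\eta'$ changes each sample average and each expectation by at most $C/n\le C\varepsilon_d^2$. ∎

The next lemma allows approximate optimality conditions, so that it also applies to Algorithm 1.

**Lemma 3.** *Suppose that $\mathcal T$ holds and that $\lambda\ge C_0\varepsilon$ for a large enough constant $C_0$. Let $\Omega(\theta)\le n$ and $\|\omega\|_2\le K$. Suppose that there are $\mu\ge\lambda$, $0\le\delta\le\varepsilon/(1+r)$ and subgradients $\zeta_j\in\partial\Omega_\alpha(\theta_j)$ such that*

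$$
\|\mathbb P_n\nabla h\,X_j+\mu\zeta_j\|_2\le\delta\quad(1\le j\le p),
\qquad \mathbb P_n\nabla^2h\succeq-\delta I. \tag{13}
$$

*If $V$ has exactly $d\ge1$ nonzero columns, then*

$$
\varepsilon_d\le C\varepsilon/\lambda\le1
\qquad\text{and}\qquad
\lambda\le C\varepsilon\,(1+\sqrt r+r\varepsilon_d). \tag{14}
$$

*Consequently $\lambda\le C\varepsilon\sqrt{1+r}$.*

*Proof.* Let $J$ be the set of nonzero columns of $V$. Define the $m\times d$ matrix $G$ by

$$
G_j=\zeta_j-\sum_{i\in S}A_{ji}\zeta_i,\qquad j\in J.
$$

Because $\Omega_\alpha$ is a norm, $\langle\zeta_j,V_j\rangle=\Omega_\alpha(V_j)$ and $|\langle\zeta_i,V_j\rangle|\le\Omega_\alpha(V_j)$. Every subgradient has Euclidean norm at most $\sqrt m$. Condition 2 therefore gives

$$
\langle G_j,V_j\rangle\ge\gamma\|V_j\|_2,\qquad\|G_j\|_2\le2\sqrt m.
$$

Since $Z=X_{S^c}-AX_S$, (13) shows that $E_0=\mathbb P_n\nabla h\,Z_J^\top+\mu G$ satisfies $\|E_0\|_F\le2\delta\sqrt d\le2\varepsilon_d$.

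By (6), (8) and the Cauchy–Schwarz inequality, $\|\mathbb P_n\nabla h\,Z_J^\top\|_F\le C(1+\varepsilon_d)$. Thus

$$
\lambda\gamma\sqrt d\le\mu\|G\|_F\le C(1+\sqrt d\,\varepsilon).
$$

For $C_0$ large, this gives $\sqrt d\le C/\lambda$ and the first part of (14).

Now $u=(W+VA)X_S+t+V_JZ_J$, and $Z_J$ is independent of $(X_S,Y)$. Gaussian integration by parts gives, for every parameter value,

$$
\mathbb P\nabla h\,Z_J^\top=(\mathbb P\nabla^2h)\,V_J\Gamma_{JJ}.
$$

Put $H=\mathbb P_n\nabla^2h+\delta I\succeq0$. Then $HV_J\Gamma_{JJ}+\mu G+E=0$, where

$$
E=-E_0+(\mathbb P_n-\mathbb P)\nabla h\,Z_J^\top-\big[(\mathbb P_n-\mathbb P)\nabla^2h+\delta I\big]V_J\Gamma_{JJ}.
$$

By (9) and (10),

$$
\|E\|_F\le C\varepsilon_d+C\sum_lr_l\Big(\frac{\varepsilon_d}{\sqrt{1+r_l}}+\varepsilon_d^2\Big)+C\delta r
\le C\varepsilon_d(1+\sqrt r+r\varepsilon_d).
$$

Lemma 1, applied after dividing the equation by $\mu$, gives $\|E\|_F\ge c\lambda\sqrt d$. This proves the second part of (14).

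Together the two parts give $\lambda\le C\varepsilon(1+\sqrt r)+Cr\varepsilon^2/\lambda$, which implies the last assertion. ∎

*Proof of Theorem 1.* Work on $\mathcal T$. Note that (3) implies $\lambda\ge C_1\varepsilon$.

*Local minimizers of (2) have $V=0$.* A local minimizer satisfies (13) with $\delta=0$, where $\mu-\lambda\ge0$ is the multiplier of the constraint $\Omega(\theta)\le R$. It also satisfies $\mathbb P_n\nabla h=0$. This equation and the Hessian inequality in (13) hold because $t$ is free.

Multiply the first-order condition for $\theta_{kj}$ by $\theta_{kj}$, and that for $t_k$ by $t_k$, and add. With (6), we get

$$
\mu\sum_j\zeta_{kj}\theta_{kj}=-\mathbb P_nu_k\,\partial_kh\le C\,\mathbb P_nM\operatorname{sech}u_k. \tag{15}
$$

Summing over $k$ gives $\Omega(\theta)\le C/\lambda$. This is at most $n$ for $C_1$ large, because $\varepsilon\ge n^{-1/2}$.

Suppose that $V\neq0$. Lemma 3 applies, and since $r\le R$ it gives $\lambda\le C\sqrt R\,\varepsilon$. We show that also $\lambda\le C\varepsilon^{4/5}$.

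For each nonzero column,

$$
\zeta_{kj}\theta_{kj}=(1-\alpha)|\theta_{kj}|+\alpha\frac{\theta_{kj}^2}{\|\theta_j\|_2}\ge\frac{\theta_{kj}^2}{\|\theta_j\|_2}.
$$

Choose $k$ with $r_k=r$. Every column of $V$ has norm at most $\sqrt m\,r$, so the left side of (15) is at least $\lambda r/\sqrt m$. By (11),

$$
\lambda r\le C(1/r+\varepsilon_d^2).
$$

*Case 1: $\varepsilon_d^2\le1/r$.* Then $r\le C\lambda^{-1/2}$, and the last assertion of Lemma 3 gives

$$
\lambda\le C\varepsilon(1+\lambda^{-1/4}).
$$

*Case 2: $\varepsilon_d^2>1/r$.* Then $r\le C\varepsilon_d^2/\lambda$ and $\sqrt r\le r\varepsilon_d$. The two parts of (14) give

$$
\lambda\le C\varepsilon(1+\varepsilon_d^3/\lambda)\le C\varepsilon(1+\varepsilon^3/\lambda^4).
$$

In both cases either $\lambda\le C\varepsilon$ or $\lambda^5\le C\varepsilon^4$, so $\lambda\le C\varepsilon^{4/5}$. The two upper bounds on $\lambda$ contradict (3) when $C_1$ is large. Hence $V=0$, and the point is also a local minimizer of the oracle problem.

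*Oracle local minimizers are local minimizers of (2).* Let $\eta^\circ$ be an oracle local minimizer. Identity (15) holds for it too, so $\Omega(\theta^\circ)\le n$. At $\eta^\circ$ we have $\mathbb P\nabla h\,Z_j=0$ by independence. Thus (9) gives

$$
\|\mathbb P_n\nabla h\,Z_j\|_2\le C\varepsilon<\gamma\lambda\qquad(j\in S^c).
$$

By continuity, the left side stays below $\gamma\lambda$ in a neighborhood of $\eta^\circ$.

For $\eta\in\Theta_R$ near $\eta^\circ$, obtain $\bar\eta$ by replacing $(W,V)$ with $(W+VA,0)$. Condition 2 gives $\Omega(\bar\theta)\le\Omega(\theta)-\gamma\Omega(V)$, so $\bar\eta$ is an oracle network near $\eta^\circ$. The first-layer inputs of the two networks differ by $VZ$. Integrating along the segment between them,

$$
L_n(\eta)\ge L_n(\bar\eta)-\gamma\lambda\sum_j\|V_j\|_2\ge L_n(\bar\eta)-\gamma\lambda\,\Omega(V).
$$

Therefore $F(\eta)\ge F(\bar\eta)\ge F(\eta^\circ)$. ∎

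### A.2 Proof of Theorem 2

We consider networks that use $X_1$ and one noise feature $X_j$. For a suitable $j$, we find a compact set of such networks on which $F$ attains its minimum in the interior.

Write $x=X_1$ and $z=X_j$. The two first-layer nodes receive the inputs

$$
wx+vz+t_1\qquad\text{and}\qquad u=rz+ax+b.
$$

In this subsection $u$ and $r$ denote these scalars. The output is $\Phi(\beta;x,z,\psi(u))$, where $\beta=(w,v,t_1,\omega)\in\mathbb R^{12}$ and

$$
\Phi(\beta;x,z,s)=\omega_0+\sum_{l=1}^2\omega_{l1}\,\psi\big(\omega_{l2}\psi(wx+vz+t_1)+\omega_{l3}s+\omega_{l4}\big).
$$

The variables $(\beta,r,a,b)$ are all the parameters of the network except the columns $\theta_k$ with $k\notin\{1,j\}$.

Define $\beta^\circ$ by

$$
w=1,\quad v=t_1=\omega_0=0,\quad\omega_{1\cdot}=(1,1,1,0),\quad\omega_{2\cdot}=(1,1,-1,0).
$$

Then $\Phi(\beta^\circ;x,z,s)=\psi(\psi(x)+s)+\psi(\psi(x)-s)$, which equals $f^*(x)$ at $s=\pm1$. Put

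$$
D(x,u)=\Phi(\beta^\circ;x,z,\psi(u))-f^*(x).
$$

This function is even in $u$, is not identically zero, and satisfies $|D|\le C\operatorname{sech}^2u$. With $\varphi$ the standard normal density, set

$$
c_0=\varphi(0)\int\mathbb E\,D(X_1,u)^2\,du>0,\qquad r_0=\sqrt{c_0/\lambda},\qquad\nu=\varepsilon/\sqrt{r_0}.
$$

We take $C_2\ge1$. The assumptions then give $\varepsilon^2\asymp\log p/n$, $r_0\to\infty$, $\nu r_0\to0$ and $\nu=o(\lambda)$.

**Lemma 4.** *The twelve components of $\nabla_\beta\Phi(\beta^\circ;x,z,\operatorname{sign}z)$ are linearly independent in $L^2(\mathbb P)$.*

*Proof.* We compare complex poles, in the manner of Fefferman (1994). Write $q=\psi(x)$, $s=\operatorname{sign}z$, $s_1=s$ and $s_2=-s$. A vanishing linear combination, with coefficients marked by dots, has the form

$$
\dot\omega_0+\sum_l\dot\omega_{l1}\psi(q+s_l)
+\sum_l\psi'(q+s_l)\Big[\dot\omega_{l2}q+\dot\omega_{l3}s+\dot\omega_{l4}+(1-q^2)(\dot w\operatorname{artanh}q+\dot vz+\dot t_1)\Big]=0.
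$$

By continuity this holds for all $|q|<1$ and $z\ne0$. Varying $z>0$ gives $\dot v=0$. The term containing $\dot w$ is the only one whose derivative in $q$ is unbounded as $q\to1$, so $\dot w=0$.

For each $s=\pm1$, what remains is an identity between meromorphic functions of $q\in\mathbb C$. The function $\psi'(q+s_l)$ has double poles at $q=-s_l+i\pi(k+\frac12)$, $k\in\mathbb Z$, where the other terms have at most simple poles. The $l$th bracket is thus a polynomial with infinitely many zeros, so it vanishes identically.

Using both values of $s$, we get $\dot t_1=\dot\omega_{l2}=\dot\omega_{l3}=\dot\omega_{l4}=0$. The simple poles then give $\dot\omega_{l1}=0$, and finally $\dot\omega_0=0$. ∎

Write $\rho=\|\beta-\beta^\circ\|_2$. For a small constant $\rho_0\le1/2$, let

$$
\mathcal N=\{\rho\le\rho_0,\ r_0/2\le r\le2r_0,\ |a|\le1,\ |b|\le1\}.
$$

Since $\|\omega^\circ\|_2=\sqrt6$, the constraint $\|\omega\|_2\le3$ is inactive on $\mathcal N$. Let $\mathcal E(\beta,r,a,b)=\mathbb P(f_\eta-f^*)^2$.

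**Lemma 5.** *For $\rho_0$ small and $n$ large, the following bounds hold on $\mathcal N$:*

$$
|\mathcal E-c_0/r|\le C(r^{-2}+\rho^2), \tag{16}
$$

$$
\mathcal E(\beta,r,a,b)-\mathcal E(\beta^\circ,r,a,b)\ge c\rho^2-C\rho/r, \tag{17}
$$

$$
|\partial_a\mathcal E|+|\partial_b\mathcal E|\le C(r^{-2}+\rho^2)/r. \tag{18}
$$

*Proof.* Write $f_\eta-f^*=D+Q$, where $Q=\Phi(\beta;\cdot)-\Phi(\beta^\circ;\cdot)$. Then $|Q|\le C\rho(1+|x|+|z|)$.

Given $x$, the variable $u$ has density $r^{-1}\varphi((u-ax-b)/r)$, and $|z|\le(1+|x|+|u|)/r$. Using $|\varphi(y)-\varphi(0)|\le y^2$ and the decay of $D$, we obtain

$$
\mathbb PD^2=\frac{c_0}r+O(r^{-3}),\qquad
\mathbb P(1+|x|+|z|)|D|\le\frac Cr,\qquad
\mathbb P(1+|x|)|z|D^2\le\frac C{r^2}.
$$

In particular $\mathbb P|DQ|\le C\rho/r$. Since $\mathbb PQ^2\le C\rho^2$, (16) follows.

As $r\to\infty$, the Gram matrix of $\nabla_\beta\Phi(\beta^\circ;x,z,\psi(u))$ converges to that of the functions in Lemma 4. The convergence is uniform in $|a|,|b|\le1$, by dominated convergence. The second-order Taylor remainder of $Q$ is at most $C\rho^2(1+|x|+|z|)^2$. Hence $\mathbb PQ^2\ge c\rho^2$ for $\rho_0$ small and $n$ large, which gives (17).

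For (18), regard $\Psi=(D+Q)^2$ as a function of three separate arguments $(x,z,u)$. Gaussian integration by parts in $z$ gives, for $k=0,1$,

$$
r\,\mathbb P[x^k\partial_u\Psi]=\mathbb P[x^kz\Psi]-\mathbb P[x^k\partial_z\Psi].
$$

The left side is $r\,\partial_b\mathcal E$ for $k=0$ and $r\,\partial_a\mathcal E$ for $k=1$. We have $\Psi\le2D^2+2Q^2$, and $|\partial_z\Psi|\le C\rho|D+Q|$ because $|v|\le\rho$. By the bounds above, the right side is at most $C(r^{-2}+\rho^2)$ in absolute value. ∎

Let $N_j(\beta,r,a,b)=(\mathbb P_n-\mathbb P)[(Y-f_\eta)^2-\xi^2]$. On our family of networks,

$$
F=\mathbb P_n\xi^2+\mathcal E+N_j+\lambda\,\Omega_\alpha(w,a)+\lambda\,\Omega_\alpha(v,r).
$$

**Lemma 6.** *With probability tending to one, the following bounds hold on $\mathcal N$ for all $j\ne1$ and $k\notin\{1,j\}$:*

$$
\|\nabla_\beta N_j\|_2+\|\nabla_{\theta_k}L_n\|_2\le C\varepsilon, \tag{19}
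$$

$$
|\partial_aN_j|+r_0|\partial_rN_j|+\|\nabla_\beta\partial_bN_j\|_2+|\partial_a\partial_bN_j|+r_0|\partial_r\partial_bN_j|\le C\nu. \tag{20}
$$

*Moreover, for a constant $c_1>0$, there is a $j\neq1$ such that for both signs*

$$
N_j(\beta^\circ,r_0,0,\pm1)-N_j(\beta^\circ,r_0,0,0)\ge c_1\nu. \tag{21}
$$

*Proof.* Each quantity in (19) and (20) is a centered sample average. For $\nabla_{\theta_k}L_n$, this is because $X_k$ is independent of $(x,z,\xi)$.

The integrands in (19) are bounded by $C(1+|\xi|)(1+|x|+|z|+|X_k|)$, so (7) applies with variance factor $1$. Those in (20) are bounded by $C(1+|\xi|)(1+|x|)\operatorname{sech}u$, because $rz=u-ax-b$. Since $\mathbb E[\operatorname{sech}u\mid x,\xi]\le C/r_0$, (7) applies to them with variance factor $1/r_0$.

All the integrands are Lipschitz on $\mathcal N$ with constant $Cr_0(1+|\xi|)(1+\|X\|_\infty)^3$. Its expectation is polynomially bounded in $n$, and so is its sample maximum with probability tending to one. A net of $\mathcal N$ with $n^C$ points therefore approximates all the averages to within $1/n$. A union bound over this net and over $j,k$ proves (19) and (20), since $\varepsilon^2\le\nu$ for $n$ large.

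To prove (21), put $D_j^b=D(X_1,r_0X_j+b)$ and

$$
T_j=D_j^1+D_j^{-1}-2D_j^0,\qquad U_j=D_j^1-D_j^{-1}.
$$

The left side of (21) equals

$$
(\mathbb P_n-\mathbb P)\big[(D_j^{\pm1})^2-(D_j^0)^2\big]-\mathbb P_n\xi T_j\mp\mathbb P_n\xi U_j. \tag{22}
$$

The first term has variance at most $C/(nr_0)\le C\nu^2/\log p$. Let $I$ be the set of $j\ne1$ for which it is at most $\nu(\log p)^{-1/4}$ in absolute value for both signs. This set depends only on the features. By the inequalities of Chebyshev and Markov, $|I|\ge p/2$ with probability tending to one.

A nonzero function that vanishes at infinity cannot have identically zero first or second differences. Hence $\mathbb PT_j^2\asymp\mathbb PU_j^2\asymp1/r_0$. Since $T_j$ is even in $X_j$ and $U_j$ is odd, $\mathbb PT_jU_j=0$. Conditioning on $X_1$ gives $|\mathbb PT_jT_k|\le C/r_0^2$ for $j\ne k$. By (7) and a union bound, with probability tending to one all these moments differ from their sample versions by at most $C\nu=o(1/r_0)$.

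Now condition on features for which these bounds hold. The variables $-\mathbb P_n\xi T_j$ and $\mathbb P_n\xi U_j$ are jointly Gaussian, with standard deviations of order $(nr_0)^{-1/2}$. Call their standardized versions $\tilde T_j$ and $\tilde U_j$. The correlations of the pairs $(\tilde T_j,\tilde T_k)$, $j\ne k$, and $(\tilde T_j,\tilde U_j)$ are bounded in absolute value by some $\varrho_n\to0$.

By Slepian's (1962) inequality, $\max_{j\in I}\tilde T_j$ stochastically dominates the maximum of $|I|$ standard normals with common correlation $\varrho_n$. Also, $\Pr\{\tilde T_j^2+\tilde U_j^2>2(1+\varrho_n)y\}\le e^{-y}$. So with probability tending to one,

$$
\max_{j\in I}\tilde T_j\ge(1-o(1))\sqrt{2\log p},
\qquad
\max_j(\tilde T_j^2+\tilde U_j^2)\le(2+o(1))\log p.
$$

For the $j\in I$ that maximizes $\tilde T_j$, it follows that $\tilde U_j=o(\sqrt{\log p})$. For this $j$, the middle term of (22) is at least $c\nu$ and the other two are $o(\nu)$. ∎

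*Proof of Theorem 2.* Work on the event of Lemma 6, with $j$ as in (21). For a large constant $B_0\ge1$ and a small constant $\tau\le1/2$, let

$$
\mathcal B=\{\rho\le B_0/r_0,\ |r-r_0|\le\tau r_0,\ |a|\le\tau,\ |b|\le1\}.
$$

For $n$ large, $\mathcal B\subset\mathcal N$. We show that from any boundary point of $\mathcal B$ one can lower $F$ within $\mathcal B$. The constants are chosen in the order $B_0$, $\tau$, $c_2$, and then $n$ is taken large.

*Case 1: $\rho=B_0/r_0$.* Replace $\beta$ by $\beta^\circ$. By (17) and (19), $F$ falls by at least

$$
c\rho^2-C\rho\,(1/r_0+\varepsilon+\lambda).
$$

Since $\varepsilon\le\lambda=c_0/r_0^2$, this is positive for $B_0$ large.

*Case 2: $r=(1\pm\tau)r_0$.* Replace $r$ by $r_0$. The quantity $c_0/r+\lambda r=(c_0/r_0)(r_0/r+r/r_0)$ falls by at least $c_0\tau^2/(2r_0)$. Also $0\le\Omega_\alpha(v,r)-r\le\rho$. By (16) and (20), $F$ falls by at least

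$$
\frac{c_0\tau^2}{2r_0}-\frac{CB_0^2}{r_0^2}-C\nu .
$$

This is positive because $\nu r_0\to0$.

*Case 3: $a=\pm\tau$.* Replace $a$ by $0$. Since $|w|\le2$, the penalty falls by at least $c\lambda\tau^2$. By (18) and (20), $\mathcal E+N_j$ changes by at most $CB_0^2r_0^{-3}+C\nu=o(\lambda)$. So $F$ falls.

*Case 4: $b=\pm1$.* Replace $b$ by $0$. The penalty is unchanged. By (21), the mixed derivative bounds in (20), and (18), $F$ falls by at least

$$
c_1\nu-C(B_0/r_0+\tau)\nu-CB_0^2r_0^{-3}.
$$

For $\tau$ small and $n$ large, the first two terms sum to at least $c_1\nu/2$. Furthermore

$$
\nu r_0^3=\varepsilon\,(c_0/\lambda)^{5/4}\ge(c_0/c_2)^{5/4}.
$$

So the total is positive for $c_2$ small.

It follows that $F$ attains its minimum over $\mathcal B$ at an interior point $\hat\eta$. It remains to check the columns $k\notin\{1,j\}$. By (19), if $C_2$ is large then $\|\nabla_{\theta_k}L_n\|_2<\lambda$ for all such $k$ at $\hat\eta$. By continuity, the same holds in a neighborhood of $\hat\eta$ in the full parameter space.

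Since $\Omega_\alpha(\theta_k)\ge\|\theta_k\|_2$, setting these columns to zero does not increase $F$ near $\hat\eta$, and it produces a point of $\mathcal B$. Thus $\hat\eta$ is a local minimizer of (2). Finally, $\|\hat\theta_j\|_2\asymp r_0\asymp\lambda^{-1/2}$, and (16) gives $\mathcal E\asymp1/r_0\asymp\lambda^{1/2}$. ∎

### A.3 Proof of Theorem 3

After adding $L_n(\eta)$, the function minimized in step 1 is $\Lambda$-strongly convex, lies above $F$ on $\Theta_R$, and equals $F$ at $\eta$. Hence

$$
F(\eta^+)\le F(\eta)-\tfrac\Lambda2\|\eta^+-\eta\|_2^2 .
$$

An iteration that ends at step 2 therefore lowers $F$ by at least $\delta^2/(8\Lambda)$. By Taylor's theorem, step 4 lowers $F$ by at least

$$
\frac\delta2\Big(\frac\delta\Lambda\Big)^2-\frac\Lambda6\Big(\frac\delta\Lambda\Big)^3=\frac{\delta^3}{3\Lambda^2}.
$$

Both amounts are at least $\delta^3/(8\Lambda^2)$. Since $F\ge0$, the bound on the number of iterations follows.

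At the last iteration, optimality in step 1 gives

$$
\nabla_\theta L_n(\eta)+\Lambda(\theta^+-\theta)+\mu\zeta=0
$$

for some $\mu\ge\lambda$ and $\zeta\in\partial\Omega(\theta^+)$. Thus

$$
\|\nabla_\theta L_n(\eta^+)+\mu\zeta\|_F\le2\Lambda\|\eta^+-\eta\|_2\le\delta.
$$

Together with step 3, this shows that $\eta^+$ satisfies (13). In the notation of Section A.1, we have $r\le\Omega(\theta^+)\le R\le n$ and $\delta\le\varepsilon/(1+r)$. If $V^+\neq0$ on $\mathcal T$, Lemma 3 gives $\lambda\le C\sqrt R\,\varepsilon$. This is false for $C_1$ large. ∎

### A.4 Proof of Corollary 1

By Theorem 1 and its proof, $\hat\eta$ is an oracle network with $\Omega(\hat\theta)\le n$. So the last assertion of Lemma 2 applies to both $\hat\eta$ and $\eta^*$.

If $\hat\theta_j=0$ for some $j\in S$, then

$$
F(\hat\eta)\ge L_n(\hat\eta)\ge L_n(\eta^*)+\chi-C\varepsilon=F(\eta^*)+\chi-\lambda\Omega(\theta^*)-C\varepsilon.
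$$

This proves the first statement.

For the second, let $\Delta=\hat\eta-\eta^*$, which has at most $C(|S|+1)$ nonzero entries. Local minimality and the convexity of $\Omega$ and $\Theta_R$ give

$$
\langle\nabla L_n(\hat\eta),\Delta\rangle\le\lambda\big(\Omega(\theta^*)-\Omega(\hat\theta)\big)\le\lambda\|\Delta\|_1 .
$$

By Lemma 2, $\langle\nabla L(\hat\eta),\Delta\rangle\le(\lambda+C\varepsilon)\|\Delta\|_1$. Strong convexity then gives

$$
L(\hat\eta)-L(\eta^*)\le C\lambda\sqrt{|S|+1}\,\|\Delta\|_2-\frac{h_0}2\|\Delta\|_2^2\le\frac{C(|S|+1)\lambda^2}{h_0}.\qquad∎
$$

## References

Boucheron, S., Lugosi, G. and Massart, P. (2013). *Concentration Inequalities*. Oxford University Press.

Dinh, V. and Ho, L. S. T. (2020). Consistent feature selection for analytic deep neural networks. *NeurIPS*. arXiv:2010.08097.

Elsener, A. and van de Geer, S. (2018). Sharp oracle inequalities for stationary points of nonconvex penalized M-estimators. arXiv:1802.09733.

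Fefferman, C. (1994). Reconstructing a neural net from its output. *Revista Matemática Iberoamericana* 10, 507–555.

Feng, J. and Simon, N. (2017). Sparse-input neural networks for high-dimensional nonparametric regression and classification. arXiv:1711.07592.

Li, G., Wang, G. and Ding, J. (2023). Provable identifiability of two-layer ReLU neural networks via LASSO regularization. arXiv:2305.04267.

Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* 16, 559–616.

Loh, P.-L. and Wainwright, M. J. (2017). Support recovery without incoherence: a case for nonconvex regularization. *Annals of Statistics* 45, 2455–2482.

Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Annals of Statistics* 46, 2747–2774.

Mousavi-Hosseini, A., Park, S., Girotti, M., Mitliagkas, I. and Erdogdu, M. A. (2023). Neural networks efficiently learn low-dimensional representations with SGD. *ICLR*.

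Nesterov, Y. and Polyak, B. T. (2006). Cubic regularization of Newton method and its global performance. *Mathematical Programming* 108, 177–205.

Simon, N., Friedman, J., Hastie, T. and Tibshirani, R. (2013). A sparse-group lasso. *Journal of Computational and Graphical Statistics* 22, 231–245.

Slepian, D. (1962). The one-sided barrier problem for Gaussian noise. *Bell System Technical Journal* 41, 463–501.

Taheri, M., Xie, F. and Lederer, J. (2025). Statistical guarantees for approximate stationary points of shallow neural networks. arXiv:2205.04491.

Tsikouras, N., Pantis, Y., Mitliagkas, I. and Tzamos, C. (2025). A derandomization framework for structure discovery: applications in neural networks and beyond. arXiv:2510.19382.

Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Transactions on Information Theory* 55, 2183–2202.

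Zhao, P. and Yu, B. (2006). On model selection consistency of Lasso. *Journal of Machine Learning Research* 7, 2541–2563.
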